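# THE LIMITS OF ACCELERATION IN STOCHASTIC APPROXIMATION WITH AN UNKNOWN LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient phase of stochastic approximation is studied for vector fields on $R^N$ that grow linearly, satisfy a Lyapunov inequality with condition number $\kappa$, and are observed with noise of bounded covariance. The cost of $T$ steps is the expected sum of $\min\{1,|x_t-x^*|^2/\rho^2\}$, where $\rho$ is the radius within which the noise can dominate. Suppose that the Lyapunov function is an unknown quadratic and that the initial error is at most $R\ge\rho$. A procedure that is given only $R$ and one scale parameter then has cost $O(N^2\log 2\kappa+N\log(R/\rho)+N\log T)$. This order is optimal among all procedures whenever it is below $T$, provided that $N$ is large and that $\kappa$ and $R/\rho$ exceed a fixed power of $N$. The upper bound extends to unknown matrix gains and to suitable finite-dimensional families of Lyapunov functions. Some such restriction is necessary. If the Lyapunov function is only known to have Hessian close to the identity, the transient can last of order $(\log\kappa/(30N))^{N-1}$ steps for large $\kappa$, even for Lipschitz fields without noise.

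**Key words.** stochastic approximation, transient phase, Lyapunov function, center of gravity method, lower bounds

**AMS subject classifications.** 62L20, 68Q25, 90C60

## 1. Introduction

Suppose that the zero $x^*$ of a vector field $\varphi:R^N\to R^N$ is to be located, and that at step $t$ we may choose a point $x_{t-1}$ and measure

$$y_t=\varphi(x_{t-1})+\xi_t, \tag{1}$$

where $\xi_t$ is noise. The Robbins–Monro recursion [19]

$$x_t=x_{t-1}-\gamma_ty_t \tag{2}$$

solves this problem when $\varphi$ has a suitable Lyapunov function $V$, and it does not need to know $V$. Its limiting behavior is well understood. There are versions with the optimal asymptotic covariance [17], [21], and versions whose accumulated squared error grows like $\log T$ [12], [22].

These results say little about the time spent before the asymptotic regime begins. Kesten [10] proposed to shorten that time by lowering the gain only when the observations change sign. Delyon and Juditsky [4] carried the rule over to $R^N$ under a Lyapunov condition. They proved convergence and asymptotic normality, and illustrated the improvement in finite time by simulation. Later rules of this kind are discussed in [16]. We address the question behind this line of work: *how short can the transient be made when a Lyapunov function exists but is unknown?*

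To make the question quantitative, let $|x^*|\le R$, let the noise covariance be at most $\sigma^2I$, and suppose that

$$\varphi(x)^T\nabla V(x)\ge\mu|x-x^*|^2,\qquad |\varphi(x)|\le L|x-x^*|,\qquad \|\nabla^2V\|\le1,\qquad \nabla V(x^*)=0. \tag{3}$$

Put $\kappa=L/\mu$. For $\sigma/\mu\le\rho\le R$, $\rho>0$, define the cost

$$C_T=E\sum_{t=0}^{T-1}\min\Big\{1,\frac{|x_t-x^*|^2}{\rho^2}\Big\}. \tag{4}$$

Each step of the transient costs one unit, and each step near $x^*$ costs its normalized squared error.

For recursion (2), the transient can last of order $\kappa^2\log(R/\rho)$ steps however the gains are chosen (see §6). For Lipschitz fields, the factor $\kappa^2$ can be lowered to $\kappa$ if $V=|x-x^*|^2/2$ [11], and to $\sqrt\kappa$ if $\varphi$ is the gradient of a strongly convex function [7]. These bounds do not depend on the dimension. Bisection and cutting-plane methods [15] have logarithmic dependence on the conditioning and have noisy versions [6], [14]. They rely, however, on knowing which half-space an observation points to, and this is lost when $V$ is unknown.

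The main result of this paper concerns an unknown quadratic $V$. In that case the smallest worst-case cost is of order

$$\min\{T,\ N^2\log\kappa+N\log(R/\rho)+N\log T\}, \tag{5}$$

provided that $N$ is large and that $\kappa$ and $R/\rho$ exceed a fixed power of $N$. The three terms are the prices of learning the geometry, of removing the initial error, and of averaging the noise. They add, so ignorance of $V$ is paid for only once.

Our algorithm keeps weights on candidate fields and observes at a zero of their mean. Passing from candidate maps to their fixed points is a device from game theory [8], [23]. Combined with the ellipsoid method, it already gives polynomial algorithms for *noiseless* contractions in certain unknown norms; see [3, §4.1] and the work on quadratic expected fixed points discussed there. We therefore claim no novelty for the polynomial solvability of the noiseless quadratic case. The volume argument for exponential weights goes back to Cover [2]. The contributions here are the additive bound in the presence of noise, its optimality, and the impossibility result for general $V$.

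The algorithm and the upper bound are given in §2, and the matching lower bound in §3. In §4 we show that under (3) alone no bound polynomial in $N$ and $\log\kappa$ is possible. In §5, under a local smoothness condition, we obtain the optimal asymptotic covariance from the same trajectory. Section 6 contains examples. Throughout, we count observations rather than arithmetic operations.

## 2. The algorithm

Let $(\mathcal F_t)$ be a filtration such that $x_t$, $y_t$, and the randomization used to choose $x_t$ are $\mathcal F_t$ measurable. The field $\varphi$ is Borel. We write $\Delta=x-x^*$. The letters $K$ and $\alpha$ denote large and small positive absolute constants, respectively.

Fix a *dictionary* $\mathcal H$. This is a $D$-dimensional linear space of Lipschitz maps $h:R^N\to R^N$ with $h(0)=0$, Lebesgue almost all of which are onto. We norm $\mathcal H$ by the Lipschitz constant $\|h\|$.

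ASSUMPTION 1. $E(\xi_t|\mathcal F_{t-1})=0$ and $E(\xi_t\xi_t^T|\mathcal F_{t-1})\le\sigma^2I$.

ASSUMPTION 2. $|x^*|\le R$. There is $h^*\in\mathcal H$ with $\|h^*\|\le1$ such that, with $\ell^*(x)=h^*(x)-h^*(x^*)$,

$$m(x):=\varphi(x)^T\ell^*(x)\ge\mu|\Delta|^2,\qquad|\varphi(x)|\le L|\Delta|\qquad\text{for all }x. \tag{6}$$

*Comment.* This is a pseudogradient condition in the sense of [18]. Three dictionaries are of particular interest.

- The symmetric matrices give (3) with an unknown quadratic $V$.
- The space of all matrices, with $D=N^2$, also covers fields for which (2) is unstable but becomes quadratically stable after $y_t$ is multiplied by some unknown matrix.
- One may add finitely many bounded Lipschitz maps to either space. Surjectivity then follows from Brouwer's theorem.

Neither monotonicity nor continuity of $\varphi$ is required. Fields of sublinear growth, such as the numerical example of [4], are not covered.

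The algorithm uses $R$ and a number $A>0$. Define

$$\Theta=\{\theta=(h,b)\in\mathcal H\times R^N:\ \|h\|\le A,\ |b|\le AR\},\qquad\ell_\theta(x)=h(x)-b,$$

and

$$\psi(u)=\begin{cases}2u+1/2,&u\le-1,\\ u-u^2/2,&|u|\le1,\\ 1/2,&u\ge1.\end{cases}$$

With $c=10^{-3}$, let $p_t$ be the probability density on $\Theta$ given by

$$p_t(\theta)\ \propto\ \exp\Big(c\sum_{i=1}^t\psi\big(y_i^T\ell_\theta(x_{i-1})\big)\Big),\qquad t\ge0. \tag{7}$$

Let $\theta_t$ be the average of $(D+N)(t+1)^2$ independent draws from $p_t$. Choose $x_t$, measurably, so that

$$\ell_{\theta_t}(x_t)=0. \tag{8}$$

Since $\theta_t$ has a density, (8) is solvable almost surely.

*Comment.* Kesten's rule asks whether $y_t$ makes an acute angle with $y_{t-1}$. Rule (7) asks the same about $y_t$ and every candidate field. While the scalar products are large, the update acts as a cut through the center of gravity. When they are small, it averages the noise. No test is needed to switch between these regimes.

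Since $\psi$ is concave, $p_t$ is log-concave, and approximate draws can be produced by the samplers of [13]. We analyze exact draws. For matrix dictionaries, (8) is a linear system.

THEOREM 1. *Let Assumptions 1 and 2 hold. Let $\rho\in(0,R]$ be any number such that $a=A\mu\rho^2\ge1$ and*

$$E\big((\xi_t^T\ell^*(x_{t-1}))^2\,\big|\,\mathcal F_{t-1}\big)\le\mu\rho^2\,m(x_{t-1})\quad\text{for all }t. \tag{9}$$

*Put $\kappa'=\max\{\kappa,\sigma/(\mu\rho)\}$. Then for all $T\ge1$ the process (7)–(8) satisfies*

$$C_T\le E\sum_{t=0}^{T-1}\min\Big\{1,\frac{m(x_t)}{\mu\rho^2}\Big\}\le K\Big((D+N)\log(2\kappa'a)+N\log\frac{RT}{\rho}\Big). \tag{10}$$

*If $\rho\ge\sigma/\mu$, then (9) holds automatically and $\kappa'=\kappa$.*

*Comment.* The choice $A=1/(\mu\rho^2)$ gives the upper bound in (5). The algorithm does not use $L$ or $T$, and overestimates of $A$ and $R$ enter only under a logarithm. Thus one run serves a wide range of noise levels.

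The theorem also yields a point estimate. Around each of $x_0,\dots,x_{T-1}$, take the smallest ball containing more than half of these points. Let $\hat x_T$ be the center of the smallest such ball. Let $B_T$ be the right side of (10), let $0<\beta<1$, and suppose that $\varepsilon^2=3B_T/(\beta T)\le1$. By Markov's inequality, with probability at least $1-\beta$, two thirds of the points lie within $\rho\varepsilon$ of $x^*$. The selected ball then has radius at most $2\rho\varepsilon$ and contains one of those points. Hence

$$P\Big(|\hat x_T-x^*|\le3\rho\sqrt{3B_T/(\beta T)}\Big)\ge1-\beta. \tag{11}$$

*Proof of Theorem 1.* We first show that the total weight in (7) hardly grows, whatever the observations are. We then show that the weight near a multiple of $\ell^*$ grows exponentially with the cost. A comparison of volumes completes the argument.

LEMMA 1. *Let $U$ have a log-concave density on the line, with mean $u$ and standard deviation $v$. Then $\log Ee^{c\psi(U)}\le40c|u|/v$.*

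*Proof.* We use two facts from [13, Lemmas 5.4 and 5.5]: $P(U\le u)\ge1/e$, and the density of $U$ is at most $1/v$. If $|u|>v/20$, the claim follows from $\psi\le1/2$. So let $|u|\le v/20$.

If $v\ge40$, then
$$P(U\le-2)\ge P(U\le u-v/10)\ge1/e-1/10>1/4.$$
Hence $Ee^{c\psi(U)}\le\frac34e^{c/2}+\frac14e^{-7c/2}<1$.

Let $v<40$. The density bound gives $E|U|\ge v/4$. The function $g(s)=s-\psi(s)$ is even and convex, and $g(s)\ge0.095s^2$ for $|s|\le10$. Thus $Eg(U)\ge g(v/4)\ge v^2/170$. Using $e^s\le1+s+s^2$ for $s\le1$, and $|\psi(U)|\le2|U|$, we get
$$Ee^{c\psi(U)}\le1+cu-cv^2/170+4c^2(u^2+v^2)\le1+cu\le1+40c|u|/v.\qquad\square$$

Let $Z_t$ be the mean of the right side of (7) with respect to the uniform law on $\Theta$.

PROPOSITION 1. $E\log Z_T\le40c(1+\log T)$.

*Proof.* We have $Z_0=1$ and $Z_t/Z_{t-1}=\int e^{c\psi(U)}p_{t-1}$, where $U(\theta)=y_t^T\ell_\theta(x_{t-1})$. The functional $U$ is linear, and $U(\theta_{t-1})=0$ by (8). If $y_t=0$, the ratio equals one. Otherwise $U$ has a log-concave density under $p_{t-1}$, because marginals preserve log-concavity.

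Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $p_{t-1}$. The mean of $U$ is $U(\bar\theta-\theta_{t-1})$, so for every value of $y_t\neq0$,
$$|u|/v\le\delta_t:=|\Sigma^{-1/2}(\theta_{t-1}-\bar\theta)|.$$
The number of draws was chosen so that $E\delta_t^2=t^{-2}$. It remains to apply Lemma 1 and sum over $t$. $\square$

LEMMA 2. *Let $U$ be any random variable with mean $u$ and variance $w^2$. Then $E\psi(U)\ge\psi(u)-w^2/2$. If $w^2\le u/4$, then $E\psi(U)\ge\min\{u,1\}/4$.*

*Proof.* The first claim holds because $\psi'$ is 1-Lipschitz. It implies the second for $u\le2$, since then $\psi(u)\ge\min\{u,1\}/2$ and $u/8\le\min\{u,1\}/4$. For $u>2$, use
$$\psi(U)\ge\frac12-2(1-U)_+\ge\frac12-\frac{(U-u)^2}{2(u-1)}.$$
This gives $E\psi(U)\ge\frac12-\frac{u}{8(u-1)}\ge\frac14$. $\square$

Put $\tau=\mu\rho^2$, $s=1/(18\tau)$, $\eta=1/(4\kappa')$, and $r=\rho/\sqrt T$. Let $\Theta^*$ consist of the pairs
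$$h=s(h^*+g),\qquad b=h(x^*)-s\beta,\qquad\text{where } g\in\mathcal H,\ \|g\|\le\eta,\ \beta\in R^N,\ |\beta|\le\eta r.$$
Since $A=18as$ and $r\le R$, we have $\Theta^*\subset\Theta$. Its relative volume is

$$\pi^*=(72\kappa'a)^{-D-N}\Big(\frac{\rho}{R\sqrt T}\Big)^N. \tag{12}$$

Fix $\theta\in\Theta^*$. Write $x=x_{t-1}$, $m=m(x)$, and $\bar m=\max\{m,\tau/T\}$. Both $\mu|\Delta|^2$ and $\mu r^2$ are at most $\bar m$. Therefore $\ell_\theta(x)=s(\ell^*(x)+d)$ with
$$|d|\le\eta(|\Delta|+r)\le2\eta\sqrt{\bar m/\mu}.$$
It follows that $|\varphi(x)^Td|\le\bar m/2$ and $\sigma^2|d|^2\le\tau\bar m/4$. By (9), the conditional mean $u$ and variance $w^2$ of $U=y_t^T\ell_\theta(x)$ satisfy
$$u\ge s(m-\bar m/2),\qquad w^2\le\tfrac94s^2\tau\bar m=s\bar m/8.$$

If $m\ge\tau/T$, then $u\ge m/(36\tau)$ and $w^2\le u/4$, so the second part of Lemma 2 applies. If $m<\tau/T$, then $u\ge-1/(36T)$ and $w^2\le1/(144T)$, and we use the first part. In both cases

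$$E(\psi(U)|\mathcal F_{t-1})\ge\frac1{144}\min\Big\{1,\frac m\tau\Big\}-\frac1{10T}. \tag{13}$$

Restrict the integral defining $Z_T$ to $\Theta^*$ and apply Jensen's inequality. With (13), this gives
$$E\log Z_T\ge\log\pi^*+\frac c{144}\,E\sum_{t<T}\min\Big\{1,\frac{m(x_t)}\tau\Big\}-\frac c{10}.$$
Proposition 1 and (12) now give the second inequality in (10). The first follows from (6). Finally, if $\rho\ge\sigma/\mu$, the left side of (9) is at most $\sigma^2|\Delta|^2\le\mu\rho^2m$. $\square$

## 3. Optimality for quadratic Lyapunov functions

By a *procedure* we mean any measurable rule that chooses $x_t$ from the past observations and an independent random seed. It may depend on $\mu$, $L$, $\sigma$, $R$, and $T$.

THEOREM 2. *There is an absolute constant $K_0$ with the following property. Let $N\ge K_0$, $\kappa\ge N^{K_0}$, $R/\rho\ge N^{K_0}$, and $\sigma=\mu\rho$. For every $T$ and every procedure there is a problem satisfying Assumptions 1 and 2, with $\varphi$ continuous and $h^*(x)=Px$, $P=P^T>0$, for which*
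$$C_T\ge K_0^{-1}\min\{T,\ N^2\log\kappa+N\log(R/\rho)+N\log T\}.$$

*Comment.* The first two terms are forced even without noise. So although $x^*$ has only $N$ coordinates, finding it can take as many observations as there are bits in a description of $P$ to accuracy $1/\kappa$, up to a constant. The hard fields satisfy (6), but they are not claimed to be $L$-Lipschitz.

*Proof of Theorem 2.* We obtain the three terms separately. For the first two we construct noiseless random fields that are constant on most cells of a fine grid. They are made continuous at the end. Below, $o(1)$ refers to $N\to\infty$, uniformly in the other parameters.

Rescaling $x$ and $\varphi$ changes neither $\kappa$ nor $R/\rho$, so we may choose the value of $\rho$. Call a field *admissible* if
$$\varphi^TP\Delta\ge\mu_0|\Delta|^2,\qquad|\varphi|\le L_0|\Delta|,\qquad0<P\le P_0I,$$
with nonrandom constants such that $P_0L_0/\mu_0\le\kappa/4$. After scaling, an admissible field satisfies (6) with $2\mu$ and $L/2$.

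Partition $R^N$ into equal cubes, called *cells*. Attach to each cell its own independent sequence $g_1,g_2,\dots$ of uniform unit vectors in $R^p$, where $N/2\le p\le N$. For $0\ne w\in R^p$, let $j$ be the first index with $|g_j^Tw|\ge|w|/N$, and put
$$\Gamma(w)=\operatorname{sign}(g_j^Tw)\,g_j.$$
Then $\Gamma(w)^Tw\ge|w|/N$. Given the sequence, $\Gamma(w)$ is encoded by $j+1$ bits: $j$ in unary, followed by the sign. Each index succeeds with probability at least $1/2$. So at the first visit to a cell, the code has conditional mean length at most 3.

PROPOSITION 2. *If $T_0\le\alpha N\log(R/\rho)$, then $C_{T_0}\ge T_0/2$ for some admissible field.*

*Proof.* Take $\rho=1$, $p=N$, $P=I$, and cells of diameter $1/(2N)$. Let $x^*$ be uniform in the ball of radius $R$.

Call a cell with center $\bar x$ *final* if $|\bar x-x^*|\le2$, and put $\varphi(x)=\Delta$ on it. On every other cell put
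$$\varphi=2^k\Gamma(\bar x-x^*),\qquad k=\lfloor\log_2|\bar x-x^*|\rfloor.$$
Then $\varphi^T\Delta\ge|\Delta|^2/(4N)$ and $|\varphi|\le2|\Delta|$, so the field is admissible. Every step outside the final cells costs one unit.

We encode the answers at first visits to cells, until a final cell is reached or $T_0$ steps have been made. Let $k'$ be the least value of $k$ so far, and let $x'$ be a center where it occurred. Initially $k'=\lfloor\log_2R\rfloor$ and $x'=0$. At all times $|x'-x^*|<2^{k'+1}$.

- If $|\bar x-x'|\ge2^{k'+2}$, then $|\bar x-x^*|/|\bar x-x'|\in[1/2,3/2]$, and two bits determine $k$.
- Otherwise $k\le k'+2$, and $k'+2-k$ takes at most $3+(k'-k)_+$ bits in unary.

The decreases of $k'$ sum to at most $\log_2R$. With probability at least $9/10$, the codes of $\Gamma$ take at most $30T_0$ bits. In that case the whole word has length at most $33T_0+\log_2R$.

Given the seed and all the $g_j$, the word determines the first final cell visited. A prescribed cell is final with probability at most $(2/R)^N$. Hence a final cell is reached with probability at most
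$$\tfrac1{10}+2^{33T_0+1}R\,(2/R)^N\le\tfrac12.$$
The mean cost over the random field is therefore at least $T_0/2$. $\square$

For the term $N^2\log\kappa$ we use a field with two blocks. Solving the second block requires order $N$ matrix–vector products. Each product is released only after the first block has been solved at a new point, which takes order $N\log\kappa$ observations.

We need the following fact [5]: the least singular value of an $n\times n$ standard Gaussian matrix exceeds $1/n$ with probability tending to one. The next lemma follows the Wishart arguments of [1] and [20].

LEMMA 3. *Let $G$ be an $n\times(n+1)$ standard Gaussian matrix and $W=G^TG$. Suppose that a randomized algorithm adaptively requests at most $J\le n/200$ products $Wz$. For large $n$, with probability at least $9/10$, every unit vector $f$ in the span of the requested vectors satisfies $f^TWf>n^{-4}$.*

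*Proof.* We may assume that there are exactly $J$ requests and that they are orthonormal. Let $G$ have $k$ rows, where $k=n$ or $k=n+1$.

In a basis beginning with the first request, $W_{11}$ has law $\chi_k^2$. The rest of the first column is $\sqrt{W_{11}}$ times an independent standard Gaussian vector. The Schur complement is an independent Wishart matrix with $k-1$ degrees of freedom. Its law is rotation invariant, and further products with $W$ are equivalent to products with it.

By induction, the transcript is a function of the seed, of independent variables $\chi^2_k,\dots,\chi^2_{k-J+1}$, and of independent Gaussian vectors. Neither this function nor the law of the Gaussian vectors depends on $k$.

The symmetrized Kullback divergence between $\chi_j^2$ and $\chi_{j+1}^2$ equals
$$\tfrac12\big(E\log\chi^2_{j+1}-E\log\chi_j^2\big)\le\tfrac12\big(E\log\chi^2_{j+2}-E\log\chi_j^2\big)=1/j.$$
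By Pinsker's inequality, the two transcripts are within $(J/(2(n-J)))^{1/2}<0.06$ in total variation. The event in the lemma is determined by the transcript. For $k=n+1$ its probability tends to one, by the fact quoted above. $\square$

PROPOSITION 3. *If $T_0\le\alpha N^2\log\kappa$, then $C_{T_0}\ge T_0/2$ for some admissible field.*

*Proof.* Put $n=\lfloor N/2\rfloor$, $p=N-n$, $q=N^6$, $\rho=1/(2q)$, and $\eta=\kappa^{-1/4}$. Write $x=(u,v)\in R^p\times R^n$ and $z=(v,1)$. Let $B$ and $G$ be independent standard Gaussian matrices of sizes $p\times(n+1)$ and $n\times(n+1)$. Let $B_0$ and $G_0$ consist of their first $n$ columns. Define
$$w=u-Bz,\qquad W=G^TG,\qquad V(x)=\tfrac12|w|^2+\tfrac12|Gz|^2.$$
Then $\nabla V=(w,\,[Wz]-B_0^Tw)$, where $[\,\cdot\,]$ keeps the first $n$ coordinates.

The event $\mathcal E=\{\|B\|,\|G\|,\|G_0^{-1}\|\le N\}$ has probability $1-o(1)$. The Hessian of $V$ is $P=\Lambda^T\Lambda$, where
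$$\Lambda=\begin{pmatrix}I&-B_0\\0&G_0\end{pmatrix}.$$
On $\mathcal E$ we have $\|\Lambda\|\le1+2N$ and $\|\Lambda^{-1}\|\le1+N+N^2$. Hence $q^{-1}I\le P\le qI$, and $V$ vanishes at a unique point $x^*$, with $|x^*|\le q\le R$.

Use cells of diameter $\eta^2$. Attach to each cell, in addition, an independent vector $\zeta$ uniform on $[-q^{-3},q^{-3}]^n$. With $w$ and $z$ evaluated at the center $\bar x$, define $\varphi$ on the cell by the first rule that applies.

- (a) If $|\bar x|>q^4$, then $\varphi(x)=x$.
- (b) If $|w|>\eta$, then $\varphi=(\Gamma(w),0)$.
- (c) If $|\bar x-x^*|>1/q$, then $\varphi=(0,[Wz]+\zeta)$.
- (d) Otherwise the cell is *final*, and $\varphi(x)=\Delta$.

We check admissibility on $\mathcal E$. In case (a), $|\Delta|\ge2q^3$, so $|\varphi|\le2|\Delta|$ and
$$\varphi^TP\Delta\ge|\Delta|^2/q-q^2|\Delta|\ge|\Delta|^2/(2q).$$
In case (b), $|\varphi|=1$, $\eta/q\le|\Delta|\le2q^4$, and
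$$\varphi^TP\Delta\ge\eta/N-(1+N)\eta^2\ge\eta/q.$$
In case (c), $|\nabla V|\ge q^{-2}/2$ and $|\varphi-\nabla V|\le q^{-2}/4$ throughout the cell. Hence $\varphi^T\nabla V\ge|\nabla V|^2/2$ and $|\varphi|\le2|\nabla V|$. Case (d) is immediate. Thus we may take $\mu_0=\eta/(4q^9)$, $L_0=q/\eta$, and $P_0=q$. This gives $P_0L_0/\mu_0=4q^{11}\sqrt\kappa\le\kappa/4$.

Call the cells of types (c) and (d) *solved*. In the *modified run*, the formula in (c) is used on all solved cells. This run is defined for all $B$ and $G$. On $\mathcal E$, it chooses the same points as the true run, up to and including the first point in a final cell.

Call a solved cell *new* if, when it is visited, its $z$ is at distance greater than $\sqrt\eta$ from the span of the $z$'s of the earlier new cells. Put $J=\lfloor n/200\rfloor$. We claim that

$$P(\text{the modified run meets }J\text{ new cells in }T_0\text{ steps})\le1/5. \tag{14}$$

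At the first visit to a cell not of type (a), write one bit saying whether the cell is solved. If it is not, append the code of $\Gamma(w)$. With probability at least $9/10$, the resulting word has at most $40T_0$ bits.

Condition on everything except $B$. A fixed word then determines the run, and with it the pairs $(u_j,z_j)$ of the first $J$ new cells. These must satisfy $|Bz_j-u_j|\le\eta$. Given $Bz_1,\dots,Bz_{j-1}$, the coordinates of $Bz_j$ are independent Gaussian variables with standard deviation at least $\sqrt\eta$. So for a fixed word, all $J$ conditions hold with probability at most $\eta^{pJ/2}$. The left side of (14) is therefore at most $1/10+2^{40T_0+1}\eta^{pJ/2}$, which proves (14) for small $\alpha$.

We now simulate the modified run with access to $W$ only through products. The simulator draws $B$, the cell variables, the seed, and an index $t^*$ uniform on $\{0,\dots,T_0-1\}$. At a new cell it requests $Wz$. At the first visit to any other solved cell it uses $Wz'$ in place of $Wz$, where $z'$ is the projection of $z$ on the span of the requests so far. On revisiting a cell it repeats its answer. It stops if a $J$th new cell appears. Otherwise it finishes by requesting $Wz$ for the cell of $x_{t^*}$. It makes at most $J$ requests.

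On $\mathcal E$ we have $|W(z-z')|\le N^2\sqrt\eta$. Since $\zeta$ is fresh, the law of each answer changes by at most $q^4\sqrt\eta$ in total variation. The simulation can thus be coupled with the modified run so that, on $\mathcal E$, they agree until the simulator stops, except with probability $T_0q^4\sqrt\eta=o(1)$.

Suppose that $\mathcal E$ holds, the coupling succeeds, fewer than $J$ new cells appear, and $|x_{t^*}-x^*|\le\rho$ in the true run. Then either the modified run has visited a final cell, or $x_{t^*}$ is the same in both runs. In either case, some center within $1/q$ of $x^*$ has its $z$ within $\sqrt\eta$ of the span of the requests. Since $|z|\ge1$ and $Gz$ vanishes at $x^*$, this span contains a unit vector $f$ with $|Gf|\le2N/q\le n^{-2}$. By Lemma 3 this has probability at most $1/10$. Consequently,
$$P(\mathcal E,\ |x_{t^*}-x^*|>\rho)\ge1-\tfrac15-\tfrac1{10}-o(1)\ge\tfrac12.$$
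Some realization in $\mathcal E$ therefore has $C_{T_0}\ge T_0/2$. $\square$

The last term is classical (compare [12]). We include a proof for the truncated cost.

PROPOSITION 4. *If $T\ge N^2$, then $C_T\ge(N/256)\log T$ for some field $\varphi=\mu\Delta$ with Gaussian noise of covariance $\sigma^2I$.*

*Proof.* Take $\rho=1$, and let $x^*$ be uniform in the ball of radius $R$. Given $x^*$, the vectors $x_{i-1}-y_i/\mu$ are independent with law $\mathcal N(x^*,I)$. The mean $Y$ of the first $t$ of them is sufficient, so $x_t$ may be regarded as a randomized function of $Y$.

For $t\ge N$ we have $P(|Y|>2R)\le1/4$. The conditional density of $Y$ is at most $(t/2\pi)^{N/2}$, and a ball of radius $\varepsilon$ has volume at most $(2\pi e\varepsilon^2/N)^{N/2}$. Hence
$$P(|x_t-x^*|\le\varepsilon,\ |Y|\le2R)\le(4e\varepsilon^2t/N)^{N/2}.$$
For $\varepsilon^2=N/(64t)$, the right side is at most $1/4$. So step $t$ costs at least $N/(128t)$ on average. Now sum over $N\le t<T$. $\square$

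It remains to make the fields of Propositions 2 and 3 continuous. Fix such a field, scaled to satisfy (6) with $2\mu$ and $L/2$. Apply Lusin's theorem to the sum of the laws of $x_0,\dots,x_{T_0-1}$. It gives a compact set $F\not\ni x^*$ on which $\varphi$ is continuous, such that the run stays in $F\cup\{x^*\}$ with probability at least $3/4$.

A continuous extension of $\varphi|_F$ satisfies (6) in a neighborhood of $F$. The linear field used on the final cells satisfies (6) everywhere. Join the two by a continuous cutoff that equals one on $F$ and is supported in that neighborhood, away from $x^*$. Conditions (6) are convex in $\varphi(x)$, so they are preserved. The new field is continuous and has $C_{T_0}\ge T_0/4$.

Take the largest permitted $T_0\le T$ in Propositions 2 and 3. The largest of the three lower bounds proves the theorem. $\square$

## 4. General Lyapunov functions

One might hope to replace the dictionary by a qualitative condition on $V$, such as convexity. This fails even when $V$ is arbitrarily close to the Euclidean Lyapunov function.

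THEOREM 3. *Let $N\ge2$, $0<\delta\le1/2$, $R\ge3\rho$, and $\log\kappa\ge KN^2\log(N/\delta)$. For every $T$ and every procedure there are an $L$-Lipschitz field $\varphi$ and a smooth function $V$ satisfying (3), with $|x^*|\le R$ and*
$$(1-\delta)I\le\nabla^2V\le I,$$
*such that, with noiseless observations,*
$$C_T\ge\frac14\min\Big\{T,\Big(\frac{\log\kappa}{30N}\Big)^{N-1}\Big\}.$$

*Comment.* For fixed $\delta$, the transient can thus last of order $N^{N-1}$ steps while $\log\kappa$ is only of order $N^2\log N$. Exponential lower bounds are known for general fixed point problems [9]. Here they hold for globally stable fields with a nearly quadratic, strongly convex Lyapunov function.

*Proof of Theorem 3.* The field will reveal information about coordinate $k$ only where the earlier coordinates are nearly optimal. Small random perturbations of $V$ force each such point to be found almost from scratch. We show that each level multiplies the work by a factor of order $(\log\kappa)/N$.

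Take $\rho=1/2$. Write $x^k$ for the $k$th coordinate and $x^{>k}=(x^{k+1},\dots,x^N)$. Put
$$q=\kappa^{1/(5N)},\qquad r_k=q^{2(k-N)},\qquad\eta=2/q,\qquad\varepsilon=\alpha\delta/N^2.$$

Choose a smooth $\chi\ge0$ supported in $[-1,1]$, whose integer translates sum to one, with $\chi\ge1/2$ on $[-1/2,1/2]$. For $1\le k<N$ define
$$\beta_k(z)=\sum_{j\in Z^{N-k}}\omega_{k,j}\prod_i\chi(z^i-j^i),$$
where the $\omega_{k,j}$ are independent and uniform on $[-1,1]$. Then $|\beta_k|\le1$, and the partial derivatives of $\beta_k$ of order at most two are bounded by an absolute constant. Let $x^\circ=\pm e_N$, with an independent fair sign, and put
$$V(x)=\tfrac12|x-x^\circ|^2-\varepsilon\sum_{k=1}^{N-1}r_k^2\sin(x^k/r_k)\,\beta_k(x^{>k}/r_k).$$

For small $\alpha$ we have $\|\nabla^2V-I\|\le\delta/2$ and $|\nabla V(x)-(x-x^\circ)|\le1/4$. So the minimizer $x^*$ lies within $1/4$ of $x^\circ$, and $V/(1+\delta/2)$ has the required Hessian. Define
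$$w_k(x)=x^k/r_k-\varepsilon\cos(x^k/r_k)\,\beta_k(x^{>k}/r_k).$$
This function depends only on $x^{>k-1}$ and is $(2/r_k)$-Lipschitz in the maximum norm. Moreover,

$$|\partial_kV-r_kw_k|\le r_{k-1}=r_k/q^2. \tag{15}$$

Let $f$ be the odd function that is $0$ on $[0,\eta]$, $1$ on $[2\eta,\infty)$, and linear in between. Put $\varphi_N=\nabla V$ and
$$\varphi_k=f(w_k)e_k+(1-|f(w_k)|)\varphi_{k+1},\qquad k=N-1,\dots,1.$$
Finally, let $\varphi=(1-\lambda)\varphi_1+\lambda x$, where $\lambda=\min\{1,(|x|-3)_+\}$.

The vector $\varphi(x)$ is a convex combination of vectors of three kinds.

- The vector $\nabla V$. It satisfies $|\nabla V|^2\ge|\Delta|^2/4$.
- Vectors $\operatorname{sign}(w_k)e_k$ with $|w_k|>\eta$, which occur only where $|\Delta|\le6$. By (15), their products with $\nabla V$ are at least $r_0$.
- The vector $x$, which occurs only where $|x|\ge3$. There $x^T\nabla V\ge|\Delta|^2/8$.

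Hence $\varphi^T\nabla V\ge q^{-2N}|\Delta|^2/36$. By (15), $\varphi(x^*)=0$. The Lipschitz constant of $\varphi$ is $O(Nq^{2N})$. The condition number is therefore $O(Nq^{4N})$, which is at most $q^{5N}=\kappa$. After scaling, $\varphi$ is $L$-Lipschitz and (3) holds.

Put $\Lambda=\lfloor\frac14\log_3q\rfloor$ and $T_0=\min\{T,\Lambda^{N-1}-1\}$. For large $K$, the hypothesis on $\kappa$ gives

$$6T_0\le q,\qquad\frac{12\cdot2^N}{q\varepsilon}\le q^{-1/2},\qquad\sum_{J\ge1}q^{-J/4}\le\frac1{2N},\qquad\Lambda-1\ge\frac{\log\kappa}{30N}. \tag{16}$$

Say that a point *passes level $k$* if $|w_i|<2\eta$ for all $i\le k$. Every point passes level 0. Follow the procedure for $T_0$ points, stopping earlier at the first point that passes level $N-1$. Until then the observations do not involve $x^\circ$. They involve $w_k$ only through $f(w_k)$, and only at points that pass level $k-1$.

In the rest of the proof, distances are in the maximum norm. A chosen point that passes level $k$ is a *$k$-leader* if its $x^{>k}$ is at distance greater than $qr_k$ from that of every earlier $k$-leader. Otherwise it is *attached* to the first $k$-leader within that distance. A leader is attached to itself. Let $S_k$ be the number of $k$-leaders.

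LEMMA 4. *For $1\le k<N$, $P(S_{k-1}<\Lambda S_k)\le1/(2N)$.*

*Proof.* Give each $(k-1)$-leader the letter $+$ if $w_k>3\eta$, the letter $-$ if $w_k<-3\eta$, and the letter $0$ otherwise. Between a leader and a point attached to it, $w_k$ changes by at most $2qr_{k-1}/r_k=\eta$.

For the letters $\pm$, every attached point therefore has $f(w_k)=\pm1$ and fails level $k$. For the letter $0$, the values of $w_k$ at attached points are determined by the coefficients $\omega_{k,j}$ with $j$ within distance 2 of the leader's $x^{>k}/r_k$.

Call a leader with letter $0$ *fresh* if its $x^{>k}$ is at distance greater than $3r_k$ from those of all earlier leaders with letter $0$. Every point that passes level $k$ is joined to a fresh leader by a chain of at most $T_0$ links, each of length at most $3r_k$ in the coordinates $x^{>k}$. Since $6T_0\le q$, two different $k$-leaders cannot be joined to the same fresh leader. So there are at least $S_k$ fresh leaders.

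Condition on everything except the $\omega_{k,j}$, and fix a word of $\Lambda J$ letters. Simulate the run by taking the letters from this word until it is exhausted. At each letter $0$, read the coefficients specified above, and read no others.

At a fresh leader, the coefficient at the nearest lattice point has not yet been read, and its weight in $\beta_k$ is at least $2^{-N}$. Also, $|w_k|\le3\eta$ is possible only if $|x^k/r_k|\le1$, in which case $\cos(x^k/r_k)\ge1/2$. Given the coefficients read so far, the probability that $|w_k|\le3\eta$ is thus at most $6\eta2^N/\varepsilon\le q^{-1/2}$.

It follows that the probability that $J$ fresh leaders occur, and that the first $J$ all satisfy $|w_k|\le3\eta$, is at most $q^{-J/2}$. If $S_k=J\ge1$ and $S_{k-1}<\Lambda J$, this event occurs for the true word, padded to length $\Lambda J$. Hence, by (16),
$$P(S_{k-1}<\Lambda S_k)\le\sum_{J\ge1}3^{\Lambda J}q^{-J/2}\le\frac1{2N}.\qquad\square$$

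By Lemma 4, with probability at least $1/2$ we have $\Lambda^{N-1}S_{N-1}\le S_0\le T_0$, and hence $S_{N-1}=0$. Neither the event $S_{N-1}=0$ nor the points chosen on it depend on $x^\circ$. A point can be within $\rho$ of $x^*$ for at most one of the two signs of $x^\circ$. The mean cost over the random field is therefore at least $T_0/4$. The last inequality in (16) completes the proof. $\square$

## 5. Averaging and asymptotic normality

The short transient of §2 is compatible with the optimal limiting covariance of [17]. We average the trajectory and apply a one-step correction with an estimated Jacobian, in the spirit of [21].

ASSUMPTION 3. For some matrix $J$, some $\lambda\in(0,1]$, and some $K_\varphi<\infty$,
$$|\varphi(x)-J\Delta|\le K_\varphi|\Delta|^{1+\lambda}.$$
Moreover, $E(\xi_t\xi_t^T|\mathcal F_{t-1})=S(x_{t-1})$ with $S$ continuous at $x^*$, and $E(|\xi_t|^{2+\lambda}|\mathcal F_{t-1})$ is bounded by a constant.

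Let $\bar x_T$ and $\bar y_T$ be the averages of $x_{t-1}$ and $y_t$ over $I_T=\{t\le T:|x_{t-1}|\le2R\}$. Make $\lceil\sqrt T\rceil$ further observations at each point $\bar x_T+T^{-1/8}e_j$, $j\le N$. Let the $j$th column of $\hat J$ be $T^{1/8}$ times their mean. Put
$$\tilde x_T=\bar x_T-\hat J^{-1}\bar y_T,$$
or $\tilde x_T=0$ if this is undefined. The total number of observations is $T+o(T)$.

THEOREM 4. *Under the conditions of Theorem 1 and Assumption 3,*
$$\sqrt T(\tilde x_T-x^*)\xrightarrow{D}\mathcal N\big(0,\ J^{-1}S(x^*)(J^{-1})^T\big).$$

*Comment.* No Hurwitz condition is imposed on $J$.

*Proof.* By (6), $|\varphi(x)|\ge\mu|\Delta|$, so $J$ is invertible. Outside $I_T$ the error is at least $R\ge\rho$, and on $I_T$ it is at most $3R$. Theorem 1 therefore gives
$$T-|I_T|=O_P(\log T),\qquad\sum_{t\in I_T}|x_{t-1}-x^*|^2=O_P(\log T).$$
Let $\bar\xi_T$ be the average of $\xi_t$ over $I_T$. By Jensen's inequality, $\bar x_T-x^*=O_P((\log T/T)^{1/2})$ and
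$$\bar y_T=J(\bar x_T-x^*)+\bar\xi_T+O_P\big((\log T/T)^{(1+\lambda)/2}\big).$$

The event $\{t\in I_T\}$ is $\mathcal F_{t-1}$ measurable, and $T^{-1}\sum_{I_T}S(x_{t-1})\to S(x^*)$ in probability. The moment bound gives the Lindeberg condition. By the martingale central limit theorem, $\sqrt T\bar\xi_T\xrightarrow{D}\mathcal N(0,S(x^*))$.

Finally,
$$\hat J-J=O_P\big(T^{1/8}|\bar x_T-x^*|+T^{-\lambda/8}+T^{-1/8}\big)=O_P(T^{-\lambda/8}).$$
Hence
$$\tilde x_T-x^*=(I-\hat J^{-1}J)(\bar x_T-x^*)-\hat J^{-1}\bar\xi_T+o_P(T^{-1/2})=-J^{-1}\bar\xi_T+o_P(T^{-1/2}).\qquad\square$$

## 6. Examples

*Scalar gains.* Let $N=2$, $\kappa>1$, and $\varphi(x)=LQ\Delta$, where $Q$ is the rotation through $\arccos(1/\kappa)$. Suppose that there is no noise. Condition (3) holds with $V=|\Delta|^2/2$. For every real $\gamma$,
$$|\Delta-\gamma\varphi(x)|^2\ge(1-\kappa^{-2})|\Delta|^2.$$
So every recursion of the form (2), including Kesten's, needs at least $2(\kappa^2-1)\log(R/\rho)$ steps to reduce the error from $R$ to $\rho$. By (11), algorithm (7)–(8) with the matrix dictionary reaches accuracy $\rho$, with any fixed confidence, after $O(\log(2\kappa R/\rho))$ observations.

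*Contractions.* Let $F$ contract by the factor $1-\gamma$ in an unknown norm $(x^TPx)^{1/2}$, where $\nu^{-1}I\le P\le I$. Then $\varphi(x)=x-F(x)$ satisfies (6) with $\mu=\gamma/\nu$ and $L=2\sqrt\nu$. With noisy values of $F$, $\sigma/\mu\le\rho\le R$, and $A=1/(\mu\rho^2)$, Theorem 1 gives
$$C_T\le K\big(N^2\log(2\nu/\gamma)+N\log(RT/\rho)\big).$$

*The information metric.* Theorem 1 holds for all admissible choices of $h^*$ at once, since the algorithm does not depend on $h^*$. Let $\varphi(x)=J\Delta$ with $J$ invertible, let the noise have covariance $S>0$, and use the dictionary of all matrices. For $h^*=S^{-1}J/\|S^{-1}J\|$, condition (9) holds with $\mu\rho^2=1/\|S^{-1}J\|$, and
$$m(x)/(\mu\rho^2)=\Delta^TJ^TS^{-1}J\Delta.$$
Thus, if $A\ge\|S^{-1}J\|$ and $R\ge\rho$, the bound (10) controls the errors in the Fisher information metric, although the algorithm is given neither $J$ nor $S$.

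## REFERENCES

[1] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. Conference on Learning Theory, 2020; arXiv:1911.02212.

[2] T. M. Cover, *Universal portfolios*, Math. Finance, 1 (1991), pp. 1–29.

[3] C. Daskalakis, G. Farina, and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863, 2026.

[4] B. Delyon and A. Juditsky, *Accelerated stochastic approximation*, SIAM J. Optim., 3 (1993), pp. 868–881.

[5] A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 543–560.

[6] P. I. Frazier, S. G. Henderson, and R. Waeber, *Probabilistic bisection converges almost as quickly as stochastic approximation*, Math. Oper. Res., 44 (2019), pp. 651–667.

[7] S. Ghadimi and G. Lan, *Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II*, SIAM J. Optim., 23 (2013), pp. 2061–2089.

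[8] G. J. Gordon, A. Greenwald, and C. Marks, *No-regret learning in convex games*, in Proc. International Conference on Machine Learning, 2008.

[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[10] H. Kesten, *Accelerated stochastic approximation*, Ann. Math. Statist., 29 (1958), pp. 41–59.

[11] G. Kotsalis, G. Lan, and T. Li, *Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation*, SIAM J. Optim., 32 (2022), pp. 2041–2073.

[12] T. L. Lai and H. Robbins, *Adaptive design and stochastic approximation*, Ann. Statist., 7 (1979), pp. 1196–1221.

[13] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[14] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang, *Isotropic noise in stochastic and quantum convex optimization*, arXiv:2510.20745, 2025.

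[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] S. Pesme, A. Dieuleveut, and N. Flammarion, *On convergence-diagnostic based step sizes for stochastic gradient descent*, in Proc. International Conference on Machine Learning, 2020; arXiv:2007.00534.

[17] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992), pp. 838–855.

[18] B. T. Polyak and Ya. Z. Tsypkin, *Pseudogradient adaptation and training algorithms*, Automation and Remote Control, 34 (1973), pp. 377–397.

[19] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist., 22 (1951), pp. 400–407.

[20] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, *Querying a matrix through matrix-vector products*, in Proc. International Colloquium on Automata, Languages, and Programming, 2019.

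[21] J. H. Venter, *An extension of the Robbins–Monro procedure*, Ann. Math. Statist., 38 (1967), pp. 181–190.

[22] C. Z. Wei, *Multivariate adaptive stochastic approximation*, Ann. Statist., 15 (1987), pp. 1115–1130.

[23] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, *Expected variational inequalities*, arXiv:2502.18605, 2025.
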